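# The Price of Asymmetry in Constrained Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some variants of the $k$-center problem remain approximable when distances become asymmetric, and others do not. We give an exact criterion for all variants in which the centers obey an arbitrary, efficiently testable constraint and every vertex has the same coverage requirement. If the symmetric supplier version of such a problem can be approximated within any finite factor, then the asymmetric center version has an $O(\log k)$-approximation that respects the constraint exactly. Otherwise the asymmetric version has no finite approximation.

Consequences include $O(\log k)$-approximations for asymmetric center under any matroid constraint, even with a budget and fault tolerance added, and for asymmetric $k$-center with two time slots. They follow from a theorem on digraphs: every $n$-vertex digraph has a set of vertices with disjoint closed in-neighborhoods that reaches every vertex within $12\log_2 n$ steps.

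The general bound is asymptotically optimal. We construct a class of constraints whose symmetric problem has a 3-approximation, but whose asymmetric problem is NP-hard to approximate within $\frac1{21}\log_2 n$.

## 1 Introduction

Suppose that a city is choosing sites for ambulance stations, and wants the longest trip from a station to an address to be short. One-way streets and traffic make travel times depend on direction. The choice is also bound by rules: there is a budget, each district has a quota, and every address needs a backup station. Such rules are well understood when distances are symmetric. We ask how much of that understanding survives when only the triangle inequality is left.

**Definition 1 ($\mathcal F$-Center).** *Given distances $d_{uv}$ on a set $V$ of $n$ vertices, and a family $\mathcal F$ of subsets of $V$, find a set of centers $S\in\mathcal F$ that minimizes $\max_{v\in V}\min_{u\in S}d_{uv}$.*

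When $\mathcal F$ consists of the sets of size at most $k$, this is the $k$-center problem. Its symmetric version has a 2-approximation [11]. For the asymmetric version, Panigrahy and Vishwanathan [13] achieved $O(\log^* n)$, and Archer [1] achieved $O(\log^* k)$. Chuzhoy et al. [6] showed that this order is optimal unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

**Variants of the Center Problem.** Hochbaum and Shmoys [11] gave a 3-approximation for symmetric distances under a budget, and Chen et al. [5] gave one under a matroid constraint. Chakrabarty and Negahbani [4] identified the general principle. For a family $\mathcal F$ closed under taking subsets, everything depends on whether we can find a member of $\mathcal F$ that meets each of several given *disjoint* sets. If we can, there is a 3-approximation. If we cannot, the supplier version, in which only designated customers need service, is inapproximable.

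Gørtz and Wirth [9] asked which variants tolerate asymmetry, and found a mixed picture. The weighted problem has an $O(\log^* n)$-approximation. The $p$-neighbor problem has an $O(\log^* k)$-approximation for small $p$, if $2k$ centers are allowed. The supplier, priority and outlier problems become inapproximable. For distances that change over the day, Bhatia et al. [2] obtained a factor of $O(\log^* n+\nu)$ using $k(1+3/(\nu+1))$ centers. Removing the extra centers from that guarantee requires $\nu$ to be of order $k$.

The algorithms of [1, 9, 13] that stay within their budget first show that a larger radius saves part of it. They then spend the savings on a greedy set cover. A general constraint offers no such currency, since a station saved in one district cannot be opened in another. We know of no published nontrivial approximation for the asymmetric problem under an arbitrary matroid constraint.

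### Results and Organization

We show that the condition governing the symmetric case also governs the asymmetric one, at the cost of a logarithmic factor. Table 1 summarizes the results.

**Table 1.** Approximation factors for center problems. The disjoint problem is defined in Section 2. †For one such problem, a factor of $\frac1{21}\log_2 n$ is NP-hard to achieve.

| Problem | Symmetric | Asymmetric |
|---|---|---|
| $k$-center | 2 [11] | $O(\log^* k)$ [1] |
| weighted $k$-center | 3 [11] | $O(\log^* n)$ [9] |
| $k$-supplier | 3 [11] | inapproximable [9] |
| matroid center, with or without a budget | 3 [4, 5] | **$O(\log k)$, here** |
| $k$-center with two time slots | 3 [2] | **$O(\log k)$, here** |
| any center problem whose disjoint problem is polynomial | 3 (Lemma 1) | **$O(\log k)$†, here** |

Section 2 defines the class of problems, and Section 3 reviews the symmetric argument.

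Section 4 contains the main step. A *packing* in a digraph is a set of vertices whose closed in-neighborhoods are disjoint [3]. We prove that every digraph has a packing that reaches all vertices within $O(\log n)$ steps, and derive the general algorithm. Two earlier results are close in spirit. Chvátal and Lovász [7] showed that two steps suffice if the set need only be independent. Függer et al. [8] showed that if every two closed in-neighborhoods intersect, then a single vertex reaches all others in $O(\log\log n)$ steps.

Section 5 gives applications. Section 6 proves that our condition is necessary, and that the logarithm cannot be improved in general.

The logarithmic hardness result uses a constraint built for the purpose. Particular constraints can be easier, as Table 1 shows. For matroids we prove a matching integrality gap, but not matching NP-hardness. Our model does not include priorities, outliers, or limits on the number of vertices that a center serves.

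## 2 Definitions

Distances are nonnegative, may be infinite, and satisfy $d_{vv}=0$ and $d_{uw}\le d_{uv}+d_{vw}$. The *ball* $B(v,R)=\{u: d_{uv}\le R\}$ is the set of places from which $v$ can be reached within $R$. Logarithms are to base 2, and bounds such as $O(\log k)$ are understood to be at least a constant.

To include requirements such as backup stations, we work slightly more generally than Definition 1.

**Definition 2 (Center Problem).** *A* specification *on $V$ describes a set $\Sigma$ of solutions and, for each $\sigma\in\Sigma$, the subsets of $V$ that $\sigma$* serves. *Every superset of a served set is served.*

*A* center problem *is a class of specifications for which solutions have polynomial length, and for which membership in $\Sigma$ and serving can be tested in polynomial time. An instance consists of a specification from the class and an arbitrary distance function on $V$.*

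*The* radius *of $\sigma$ is the least finite $R\ge0$ such that $\sigma$ serves $B(v,R)$ for every $v\in V$, or $\infty$ if there is none. The goal is a solution of minimum radius $R_{\mathsf{OPT}}$. In the* supplier version, *the input also names a set of customers, and only their balls must be served.*

In $\mathcal F$-center we have $\Sigma=\mathcal F$, and $S$ serves $U$ if $S\cap U\ne\emptyset$. Approximation algorithms run in polynomial time, and must meet their guarantee whenever $R_{\mathsf{OPT}}$ is finite.

**Definition 3 (Disjoint Problem).** *Given a specification and pairwise disjoint nonempty sets $P_1,\dots,P_m\subseteq V$, with $m\geq1$, find a solution that serves every $P_j$, or report that none exists.*

No distances appear in this problem. For families closed under subsets, it is the search form of feasibility under partition constraints [4].

**Definition 4 (Covering and Packing).** *In a digraph, $u$ $r$-covers $v$ if there is a path of at most $r$ edges from $u$ to $v$. A set $Y$ $r$-covers a set $X$ if each vertex of $X$ is $r$-covered by a vertex of $Y$.*

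*Let $\Gamma_r^+(u)$ be the set of vertices that $u$ $r$-covers, and $\Gamma_r^-(v)$ the set of vertices that $r$-cover $v$. We omit the subscript when $r=1$. A set $T$ is a* packing *if the sets $\Gamma^-(t)$, $t\in T$, are pairwise disjoint. The* domination number *is the least size of a set that 1-covers all vertices.*

**Definition 5 (Restricted Graph).** *The digraph $G_R$ on $V$ has an edge $(u,v)$ whenever $d_{uv}\le R$.*

In $G_R$ we have $\Gamma^-(v)=B(v,R)$. For a general center problem, $k$ denotes the domination number of $G_{R_{\mathsf{OPT}}}$. Thus $k\le n$, and in $\mathcal F$-center $k$ is at most the number of centers in any optimal solution.

## 3 Symmetric Center Review

The following argument goes back to Hochbaum and Shmoys [11]; see also [4, 5].

**Lemma 1 (Symmetric Distances).** *If the disjoint problem is solvable in polynomial time, then the symmetric center and supplier versions have 3-approximations.*

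*Proof.* Balls change only when $R$ passes one of the distances, so we can try every possible value $R$ of $R_{\mathsf{OPT}}$. Choose a maximal set $T$ of customers whose balls of radius $R$ are disjoint. For the correct $R$ the optimum serves these balls, so we can find a solution $\sigma$ that does too.

Every customer $v$ has a ball that meets $B(t,R)$ for some $t\in T$. By symmetry $d_{tv}\le2R$, and hence $B(t,R)\subseteq B(v,3R)$. So $\sigma$ serves $B(v,3R)$. □

Symmetry was used only to show that a maximal packing 2-covers the customers. In a digraph, a maximal packing need not reach every vertex at all. For example, one leaf of an outward-directed star is a maximal packing. We must therefore choose the packing with care.

To obtain bounds in terms of $k$ rather than $n$, we use one known result.

**Lemma 2 (Archer [1]).** *There is a polynomial time algorithm that, given a digraph and an integer $j$ no smaller than its domination number, finds at most $j$ vertices that $O(\log^* j)$-cover the digraph.*

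## 4 Asymmetric Center with General Constraints

Suppose that we wish to cover a set $X$ by a packing. If two of its vertices share an in-neighbor, we could replace both by that in-neighbor. Repeating this produces a packing, but each replacement can create a new overlap, and a vertex may be displaced $|X|-1$ times. Instead we reduce the overlap everywhere at once, starting at a large radius.

**Definition 6 (Load).** *The load of $X$ at radius $r$ is*
$$L_r(X)=\max_{u\in V}|X\cap\Gamma_r^+(u)|.$$

A packing is a set whose load at radius 1 is at most 1. The algorithm has two phases. The *thinning* phase starts at a radius of order $\log|X|$, where the load is trivially at most $|X|$. Each round halves the radius and roughly takes the square root of the load. As in [13], each new set covers the previous one, but here the covering distances form a geometric series. Once the load and the radius are both constant, the *gathering* phase removes the remaining overlaps.

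**Lemma 3 (Thinning).** *Let $r\ge1$ and $\theta\ge2$ be integers, and suppose that $L_{2r}(X)<\theta^2$. In polynomial time we can find a set $X'$ that $r$-covers $X$ and satisfies $L_r(X')\le2\theta-2$.*

*Proof.* Initially all vertices of $X$ are *active*. While some $w\in V$ $r$-covers at least $\theta$ active vertices, select $w$, call the set of those vertices $C_w$, and make them inactive. Let $X'$ consist of the selected vertices and the vertices that remain active. Then $X'$ $r$-covers $X$.

Fix $u\in V$. By the stopping rule, $\Gamma_r^+(u)$ contains at most $\theta-1$ active vertices. If it contains a selected vertex $w$, then
$$C_w\subseteq X\cap\Gamma_{2r}^+(u).$$
The sets $C_w$ are disjoint and have size at least $\theta$, while the right side has size less than $\theta^2$. So $\Gamma_r^+(u)$ contains at most $\theta-1$ selected vertices. □

Thinning cannot guarantee a load below 2, so a different argument is needed to finish.

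**Lemma 4 (Gathering).** *If $L_6(X)\le6$, then in polynomial time we can find a packing that 5-covers $X$.*

*Proof.* Call a set $A\subseteq X$ *gathered* if $1\le|A|\le6$ and a single vertex $(|A|-1)$-covers all of $A$. We can list the gathered sets in polynomial time. For each inclusion-maximal gathered set $A$, choose such a vertex $t_A$. Let $T$ be the set of chosen vertices.

Every singleton is gathered, so every vertex of $X$ lies in a maximal gathered set. Hence $T$ 5-covers $X$.

Let $A$ and $A'$ be distinct maximal gathered sets, and suppose that $w\in\Gamma^-(t_A)\cap\Gamma^-(t_{A'})$. Put $s=\max(|A|,|A'|)\le6$. Then $w$ $s$-covers $A\cup A'$, and the load bound gives $|A\cup A'|\le6$. Neither set contains the other, so $s\le|A\cup A'|-1$. Thus $A\cup A'$ is gathered, contradicting maximality. It follows that $T$ is a packing. □

**Theorem 1 (Covering by a Packing).** *Let $G$ be a digraph with $n$ vertices and domination number $\gamma$. In polynomial time we can find:*

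1. *for any nonempty $X\subseteq V$, a packing that covers $X$ within $12\log|X|$ steps;*
2. *a packing that covers $V$ within $\min\{12\log n,\ 12\log\gamma+O(\log^*\gamma)\}$ steps.*

*Proof.* A singleton is a packing, so assume that $|X|\ge2$. Define
$$r_i=6\cdot2^i,\qquad \theta_i=2^{1+2^i}\qquad(i\ge0).$$
Then $r_{i+1}=2r_i$ and $2\theta_{i+1}=\theta_i^2$. Let $m\ge0$ be the least integer with $|X|\le2\theta_m-2$. We construct sets $X_m,X_{m-1},\dots,X_0$ such that
$$L_{r_i}(X_i)\le2\theta_i-2. \tag{1}$$

The set $X_m=X$ satisfies (1) because of its size. Given $X_{i+1}$, we have
$$L_{2r_i}(X_{i+1})\le2\theta_{i+1}-2<\theta_i^2.$$
Lemma 3 therefore provides a set $X_i$ that satisfies (1) and $r_i$-covers $X_{i+1}$.

For $i=0$, inequality (1) reads $L_6(X_0)\le6$. Lemma 4 gives a packing that 5-covers $X_0$, and so covers $X$ within
$$5+\sum_{i=0}^{m-1}r_i=6\cdot2^m-1$$
steps. If $m=0$, this is less than $12\log|X|$. If $m\ge1$, then $|X|>2\theta_{m-1}-2>2^{2^{m-1}}$. Hence $2^m<2\log|X|$, and part 1 follows.

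For part 2, apply part 1 to $V$, and also to each set returned by Lemma 2 for $j=1,\dots,n$. Keep the packing that covers $V$ in the fewest steps. The choices $X=V$ and $j=\gamma$ give the two bounds. □

The logarithm is necessary. Take a complete binary tree of depth $h=\log(n+1)-1$, directed away from the root. A packing contains at most one of any two siblings. Descending from the root through children outside the packing, we reach a leaf that the packing does not $(h-1)$-cover.

We can now complete the algorithm.

**Theorem 2 (Approximation with General Constraints).** *If the disjoint problem of a center problem is solvable in polynomial time, then its asymmetric version can be approximated within*
$$\min\{12\log n+1,\ 12\log k+O(\log^* k)\}.$$

*Proof.* For every finite distance value $R$, use Theorem 1(2) to find a packing $T$ in $G_R$. Solve the disjoint problem on the balls $B(t,R)$, $t\in T$. Among the solutions found, return one of least radius.

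Consider $R=R_{\mathsf{OPT}}$, and let $T$ cover $V$ within $\rho$ steps. The optimum serves all the chosen balls, so we find a solution $\sigma$ that serves them. For each $v\in V$, some $t\in T$ has $d_{tv}\le\rho R$. The triangle inequality gives
$$B(t,R)\subseteq B(v,(\rho+1)R).$$
Hence $\sigma$ has radius at most $(\rho+1)R$, and Theorem 1 bounds $\rho$. □

The packings depend only on the distances, so the same packings work for every constraint.

The proof also shows why the supplier problem behaves differently. Thinning and gathering replace a vertex by one that reaches it, and we need the optimum to serve the ball of the replacement. This can fail when the replacement is not a customer.

## 5 Asymmetric Matroid Center and Dynamic Distances

### Asymmetric Matroid Center

Return to the city with a budget, district quotas and backup stations. Quotas form a partition matroid, but we can allow any matroid given by an independence oracle.

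**Definition 7 (Fault-Tolerant Weighted Matroid Center).** *Given a matroid on $V$, nonnegative vertex weights, a budget $W$ and an integer $p\ge1$, find an independent set $S$ of weight at most $W$ that minimizes $R$ subject to $|S\cap B(v,R)|\ge p$ for all $v\in V$.*

Forbidden centers can be modeled as loops of the matroid. Unlike in the $p$-neighbor problem of [9], the centers themselves must also be covered $p$ times.

**Theorem 3 (Approximation of Matroid Center).** *The asymmetric fault-tolerant weighted matroid center problem has an $O(\log k)$-approximation, where $k$ is at most the rank of the matroid. The constant does not depend on $p$.*

*Proof.* Here $S$ serves $U$ if $|S\cap U|\ge p$. Given disjoint sets $P_1,\dots,P_m$, form the partition matroid that allows at most $p$ elements from each $P_j$ and none from elsewhere. The disjoint problem is feasible exactly when the two matroids have a common independent set of size $pm$ and weight at most $W$. Weighted matroid intersection [15] finds one in polynomial time if it exists. Apply Theorem 2. □

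Theorem 2 also applies to a constant number of budgets with polynomially bounded nonnegative integer weights, where the disjoint problem is a dynamic program. Another example is resource replication [12], in which each vertex stores one item and needs every item nearby. There the disjoint problem only asks whether each $P_j$ is large enough to hold all the items.

For plain matroid center, with $p=1$ and no budget, the standard relaxation asks for a point $x$ of the matroid polytope with $x(B(v,R))\ge1$ for all $v$. Let $R_{\mathsf{LP}}$ be the least feasible $R$.

**Theorem 4 (Integrality Gap).** *For asymmetric matroid center, $R_{\mathsf{OPT}}\le(12\log n+1)R_{\mathsf{LP}}$. There are arbitrarily large instances with $R_{\mathsf{OPT}}>\frac12(\log n)R_{\mathsf{LP}}$.*

*Proof.* Take the packing $T$ of Theorem 1 in $G_{R_{\mathsf{LP}}}$. For $J\subseteq T$, disjointness shows that $U=\bigcup_{t\in J}\Gamma^-(t)$ satisfies $\operatorname{rank}(U)\ge x(U)\ge|J|$. By Rado's theorem [15], this condition guarantees an independent set that meets every $\Gamma^-(t)$. Its radius is at most $(12\log n+1)R_{\mathsf{LP}}$.

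For the lower bound, take a complete 4-ary tree of depth $h\geq1$. Each leaf holds one vertex, and each internal node holds four vertices $a,a',b,b'$. Assign the four pairs in $\{a,a'\}\times\{b,b'\}$ to the node's four children. Add edges from both vertices of each pair to all vertices of its child. A further vertex $o$ has edges to the vertices of the root. Use shortest path distances, and note that $n<4^{h+1}$.

The matroid allows $o$, no leaf, and at most one vertex from each set $\{a,a'\}$ and each set $\{b,b'\}$. Putting value 1 on $o$ and $1/2$ on each vertex of an internal node shows that $R_{\mathsf{LP}}\le1$. An independent set misses one of the four pairs at every internal node. Following these pairs from the root leads to a leaf that no center other than $o$ can reach. So $R_{\mathsf{OPT}}\ge h+1$. □

### Asymmetric $k$-Center with Dynamic Distances

Morning and evening traffic may be quite different, while the stations stay where they are.

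**Definition 8 (Two Time Slots).** *Given two distance functions on $V$, nonnegative vertex weights and a budget $W$, find a set of weight at most $W$ that minimizes the larger of its two covering radii.*

**Theorem 5 (Approximation with Two Time Slots).** *The asymmetric problem with two time slots has an $O(\log k)$-approximation that respects the budget, where $k$ is the size of an optimal solution.*

*Proof.* Try every possible optimal radius $R$. For the correct $R$, both restricted graphs have domination number at most $k$. Theorem 1 gives each of them a packing that $O(\log k)$-covers it. We obtain two families of balls, each family disjoint, and the optimum meets all these balls.

As in the symmetric algorithm of [2], what remains is a matching problem. Create a node for each ball. A vertex lying in two balls becomes an edge between their nodes, and a vertex lying in exactly one becomes a loop. Give each edge or loop the weight of its vertex.

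A minimum weight edge cover can be found in polynomial time [15]. It corresponds to a set of weight at most $W$ that meets every ball. As in Theorem 2, this set has radius $O(\log k)R$ in both time slots. □

## 6 Inapproximability Results

We show that neither the hypothesis of Theorem 2 nor the order of its guarantee can be improved.

### Necessity of the Disjoint Problem

**Theorem 6 (Dichotomy).** *For every center problem, the following are equivalent.*

1. *The disjoint problem is solvable in polynomial time.*
2. *The symmetric supplier version can be approximated within some finite factor.*
3. *The asymmetric center version can be approximated within some finite factor.*
4. *The asymmetric center version has an $O(\log k)$-approximation.*

*Proof.* Lemma 1 and Theorem 2 show that (1) implies (2) and (4), and (4) implies (3).

Assume (3), and let $P_1,\dots,P_m$ be given. For $u\ne v$, set $d_{uv}=1$ if $u$ and $v$ lie in the same $P_j$, or if $v$ lies in no $P_j$. Otherwise set $d_{uv}=\infty$. The relation of being at finite distance is transitive, so the triangle inequality holds.

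For $v\in P_j$, every ball of finite radius around $v$ lies within $P_j$, and $B(v,1)=P_j$. Every other vertex has $B(v,1)=V$. Thus a solution that serves all the $P_j$ has radius at most 1, and a solution of finite radius serves all the $P_j$. Running the approximation algorithm and testing its output proves (1).

To derive (1) from (2), use distance 1 between distinct vertices of the same $P_j$ and $\infty$ between all other distinct vertices. Take $\bigcup_jP_j$ as the customers and argue in the same way. □

For a polynomial time computable factor $\alpha(n)$, the infinite distances in this proof can be replaced by $\alpha(n)+1$.

### Necessity of the Logarithm

**Theorem 7 (Logarithmic Hardness).** *There is a class of families $\mathcal F$, closed under subsets and with polynomial time membership, whose disjoint problem is solvable in polynomial time, but for which asymmetric $\mathcal F$-center is NP-hard to approximate within $\frac1{21}\log n$.*

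By Lemma 1, the symmetric problem for this class has a 3-approximation.

Our families have two kinds of members. Those of the first kind are always available, but leave some vertex far from every center. Those of the second kind encode satisfying assignments of a formula. If an instance of the disjoint problem excludes all members of the first kind, it will reveal enough to reconstruct every relevant member of the second.

The reconstruction follows an idea from Sivakumar's work on membership comparable sets [17], which combines the Sauer–Shelah lemma with Reed–Solomon decoding. We use these tools in the following forms.

**Lemma 5 (Sauer [14], Shelah [16]).** *Let $\Lambda\subseteq\{0,1\}^\ell$ and $1\le h\le\ell$. Suppose that on every set of $h$ coordinates, some pattern is taken by no member of $\Lambda$. Then $|\Lambda|\le\sum_{i<h}\binom{\ell}{i}\le(e\ell/h)^h$.*

**Lemma 6 (Guruswami and Sudan [10]).** *Given $M$ distinct points of $\mathbb F_q^2$ and an integer $D\ge1$, we can list all polynomials of degree at most $D$ that pass through more than $\sqrt{DM}$ of the points, in time polynomial in $M$, $D$ and $q$.*

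**The encoding.** Let $\varphi$ be a CNF formula with $N\ge2$ variables. Put
$$h=\lceil\log N\rceil,\qquad \ell=10h,\qquad q=2^\ell,$$
and identify $\mathbb F_q$ with $\{0,1\}^\ell$. Encode an assignment $x\in\{0,1\}^N$ by the polynomial $f_x(z)=\sum_{i=1}^Nx_iz^{i-1}$.

An *index* is a pair $\tau=(z,I)$, where $z\in\mathbb F_q$ and $I$ is a set of $h$ of the $\ell$ coordinates. Let $x^\tau=(x^\tau_0,\dots,x^\tau_{h-1})$ be the restriction of $f_x(z)$ to $I$.

**The digraph.** For each index, take a complete binary tree of depth $h$. Each leaf holds one vertex. Each internal node holds three vertices $a,b,c$. Add edges from $a$ and $c$ to all vertices of the left child, and from $b$ and $c$ to all vertices of the right child. Finally, add one vertex $o$ with edges to the vertices of every root. Call this digraph $H$, and its vertex set $V$.

There are at most $2^{20h}$ indices, and each tree holds $2^{h+2}-3$ vertices. Hence
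$$n\le2^{21h+2}, \tag{2}$$
which is polynomial in $N$.

For a leaf vertex $v$, let $Z_v=\Gamma_h^-(v)$. This set consists of $v$ and two vertices from each node above it. These are $a$ and $c$ where the path to $v$ turns left, and $b$ and $c$ where it turns right. It does not contain $o$.

**The family.** Call a set *deficient* if it is disjoint from some $Z_v$. For an assignment $x$, let $S_x$ consist of $o$ and the following vertices from each internal node at depth $i$ of each tree $\tau$:
$$\{c\}\ \text{ if }x_i^\tau=1,\qquad\{a,b\}\ \text{ if }x_i^\tau=0.$$
Every $S_x$ 1-covers $H$. Let $\mathcal F_\varphi$ consist of the deficient sets, together with all subsets of the sets $S_x$ for which $x$ satisfies $\varphi$. This family is closed under subsets, and is specified by giving $\varphi$.

**Lemma 7 (An Excluded Pattern in Every Tree).** *Let $P_1,\dots,P_m$ be disjoint nonempty sets such that no deficient set meets all of them. For each index $\tau$, we can find in polynomial time a pattern $\pi^\tau\in\{0,1\}^h$ such that $x^\tau\ne\pi^\tau$ whenever $S_x$ meets every $P_j$.*

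*Proof.* Walk down tree $\tau$ from its root. At each node, turn right if its vertices $a$ and $c$ lie in a common $P_j$, and turn left otherwise. Let $v$ be the leaf vertex reached. The set $V\setminus Z_v$ is deficient, so it misses one of the given sets, say $P$. Thus $P\subseteq Z_v$.

We claim that $P$ contains at most one vertex from each node of the walk. At a left turn, $Z_v$ contains only $a$ and $c$, and these do not lie in a common $P_j$. At a right turn, the unique $P_j$ that contains $c$ also contains $a\notin Z_v$. That set is therefore not $P$, and $P$ can contain only $b$.

Set $\pi_i^\tau=0$ if $P$ contains the vertex $c$ at depth $i$ of the walk, and $\pi_i^\tau=1$ otherwise. Suppose that $x^\tau=\pi^\tau$. At nodes where $P$ contains $c$, the set $S_x$ contains only $a$ and $b$, and by the claim neither is in $P$. At the other internal nodes of the walk, $S_x$ contains only $c$, which is not in $P$. Also $v\notin S_x$. Hence $S_x$ misses $P$. □

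**Lemma 8 (Solving the Disjoint Problem).** *The disjoint problem for $\mathcal F_\varphi$ can be solved in time polynomial in the size of $\varphi$.*

*Proof.* First test each set $V\setminus Z_v$, and return it if it meets every $P_j$. If all these tests fail, then no deficient set is a solution. It remains to look for a satisfying assignment $x$ such that $S_x$ meets every $P_j$.

Compute the patterns of Lemma 7. For each $z\in\mathbb F_q$, enumerate the set
$$\Lambda_z=\{y\in\{0,1\}^\ell:\ y|_I\ne\pi^{(z,I)}\text{ for all }I\text{ of size }h\}.$$
By Lemma 5,
$$|\Lambda_z|\le(10e)^h<32^h=\sqrt q.$$
There are therefore $M\le q^{3/2}$ points $(z,y)$ with $y\in\Lambda_z$.

If $S_x$ meets every $P_j$, then Lemma 7 gives $f_x(z)\in\Lambda_z$ for every $z$. So $f_x$ passes through $q$ of these points. Since $N\le q^{1/10}$, we have $\sqrt{NM}<q$. Lemma 6, with $D=N$, thus produces a list of polynomial length that contains every such $f_x$.

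For each listed polynomial, check whether it encodes an assignment $x$, whether $x$ satisfies $\varphi$, and whether $S_x$ meets every $P_j$. Return $S_x$ if all three checks succeed. If no polynomial passes, there is no solution. □

*Proof of Theorem 7.* Lemma 8 solves the disjoint problem. It also tests membership, because a nonempty set belongs to $\mathcal F_\varphi$ exactly when some member of $\mathcal F_\varphi$ meets all of its singletons.

Now use the shortest path distances of $H$. If $x$ satisfies $\varphi$, then $S_x$ is feasible and has radius 1. If $\varphi$ is unsatisfiable, then every feasible set is deficient and has radius at least $h+1$. By (2), $\frac1{21}\log n<h+1$. An approximation within that factor would therefore decide satisfiability. □
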